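\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\avg}{\operatorname*{avg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Generalization of Over-parameterized Networks on\\ Linearly Separable Data Without a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On data that is linearly separable with a margin, SGD trains a two-layer Leaky ReLU network of any width to zero loss, and the result generalizes. This guarantee says nothing when the two classes touch, as they do for Gaussian inputs. We study the same network and algorithm without a margin. If the mass within distance $t$ of the separating hyperplane is $O(t^\kappa)$, we show that the worst-case test error is $\tilde\Theta(n^{-(\kappa-1)/(\kappa+1)})$ for $\kappa>1$, and that it can stay above $0.9$ for $\kappa=1$. Gaussian inputs lie exactly at this threshold. We prove that they are nevertheless learned from $\tilde O(d)$ examples at every width, and that every bounded density is learned as well. The reason is that SGD makes the network steep in the direction of the separator, and this slope can replace the margin. Finally, we give a separable distribution in dimension $O(\log n)$ on which SGD from random initialization has test error $o(1)$ with narrow networks and $1-o(1)$ with wide ones.
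\end{abstract}

\section{Introduction}

Neural networks are commonly trained until they fit every training example, with enough parameters to do so in many ways. Which of these solutions SGD selects, and why it predicts well, is a central question in the theory of deep learning. Brutzkus, Globerson, Malach and Shalev-Shwartz \cite{BGMS} answered it for two-layer Leaky ReLU networks on data that is linearly separable with a margin. They showed that the number of SGD updates is bounded independently of the width and of the sample size, so the trained network is described by a few examples.

The margin is essential to this explanation, and the most familiar separable distributions have none. Suppose that the inputs are normalized Gaussians labeled by a halfspace. Already in the plane, a sample of size $n$ contains oppositely labeled points at distance about $1/n$. Fitting them takes weights of norm $\Omega(n)$ and $\Omega(n^2)$ updates. Bounds based on the norm or on the number of updates are then vacuous, and so is the VC bound for a wide network. One would like to know whether the long effort spent on a few hard examples damages the predictions everywhere else.

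We show that it can, and we find exactly how much mass near the boundary is needed for this to happen. We then identify a second inductive bias of SGD, which prevents the damage for Gaussian and other smooth distributions. Last, we show that without such an assumption, increasing the width alone can turn an almost perfect classifier into one that is almost always wrong.

\section{Problem Formulation}
\label{sec:formulation}

Let $\D$ be a distribution of pairs $(x,y)\in\R^d\times\{\pm1\}$ with $\|x\|\le1$. We assume that some unit vector $w^*$ satisfies $y\ip{w^*,x}>0$ almost surely. The training set $S=\{(x_j,y_j)\}_{j=1}^n$, $n\ge2$, is drawn i.i.d.\ from $\D$. The test error of $f$ is $\err(f)=\Prob_\D(yf(x)\le0)$.

The network and the algorithm are those of \cite{BGMS}. Let $\sigma(z)=\max\{\alpha z,z\}$ with $0<\alpha<1$, and let $f(x)=v^\top\sigma(Wx)$ with $W\in\R^{2k\times d}$. The second layer is fixed to $v_i=\chi_i/\sqrt{2k}$, where $\chi_i=1$ for $i\le k$ and $\chi_i=-1$ otherwise. The initial matrix is independent of $S$ and has rows of norm at most $1/\sqrt{2k}$. It is otherwise arbitrary. At each step SGD draws a uniform index $j\in[n]$ and takes a gradient step of constant size $\eta>0$ on the hinge loss $\max\{0,1-y_jf(x_j)\}$. An example is \emph{satisfied} if $y_jf(x_j)\ge1$. A step on an unsatisfied example is an \emph{update}.

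Let $b_i$ be row $i$ of $W$ multiplied by $\chi_i\sqrt{2k}$, and let $\sigma_i(z)=\chi_i\sigma(\chi_iz)$. Initially $\|b_i\|\le1$. The network and an update on $(x,y)$ become
\begin{equation}
\label{eq:update}
f(x)=\avg_i\sigma_i(\ip{b_i,x}),\qquad b_i\leftarrow b_i+\eta p_iyx .
\end{equation}
Each $\sigma_i$ is increasing, with slopes $\alpha$ and $1$. The \emph{gate} $p_i\in\{\alpha,1\}$ is its slope at $\ip{b_i,x}$. SGD reaches zero loss almost surely (Lemma \ref{lem:potentials}), and $\hat f$ denotes the network at which it stops.

We use two conditions on $\D$. It has a \emph{$(\gamma,\kappa)$-soft margin} if
\begin{equation}
\label{eq:soft}
\Prob\big(|\ip{w^*,x}|\le t\big)\le(t/\gamma)^\kappa\qquad\text{for all }t>0 .
\end{equation}
A hard margin $\gamma$ corresponds to $\kappa\to\infty$. Let $x_\perp$ be the projection of $x$ orthogonal to $w^*$. We call $\D$ \emph{$(\gamma,\kappa)$-smooth} if
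\begin{equation}
\label{eq:smooth}
\Prob\big(|\ip{w^*,x}-\phi(x_\perp)|\le t\big)\le(t/\gamma)^\kappa\qquad\text{for all }t>0\text{ and all measurable }\phi .
\end{equation}
Taking $\phi=0$ shows that \eqref{eq:smooth} implies \eqref{eq:soft}, and either implies $\gamma\le1$.

The set in \eqref{eq:smooth} meets the unit ball in volume at most $2t$ times the volume of the $(d-1)$-dimensional ball. Hence every bounded density is smooth with $\kappa=1$, and the uniform distribution on the ball is $(d^{-1/2},1)$-smooth for $d\ge2$. By H\"older's inequality, a density in $L^p$ is smooth with $\kappa=1-1/p$.

Throughout, $\delta\in(0,1)$ is a confidence parameter, $\ell=\log(2n/\delta)$, and $C$ denotes absolute constants. A tilde hides logarithmic factors.

\section{Main Result}

Our first result is the exact learning curve under a soft margin. Fix $\alpha$, $\eta$ and the confidence level. Over all dimensions and all distributions satisfying \eqref{eq:soft} with $\kappa>1$, the worst test error of $\hat f$ for large $n$ is
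\[
\tilde\Theta\Big(\gamma^{-\frac{2\kappa}{\kappa+1}}\;n^{-\frac{\kappa-1}{\kappa+1}}\Big)
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). Both bounds hold for every width and every initialization. As $\kappa\to\infty$ we recover the rate $1/(\gamma^2n)$ of \cite{BGMS}. At $\kappa=1$ the guarantee disappears: for a small constant $\gamma$, the worst-case error is at least $0.9$ at every large sample size.

A continuous density that is positive on the separating hyperplane has exponent $1$ at best. The most natural distributions therefore fall on the wrong side of the threshold. Our second result shows that they are learned nonetheless. Under smoothness, SGD generalizes at every width for all $\kappa>1/2$ (Theorem \ref{thm:smooth}). For normalized Gaussian inputs,
\[
\err(\hat f)=\tilde O\big((d/n)^{1/5}\big)
\]
(Theorem \ref{thm:gauss}). Thus an arbitrarily wide network, trained to zero loss, reaches any fixed accuracy from $\tilde O(d)$ examples. This dependence on $d$ is optimal up to logarithms \cite{Long}. The same mechanism gives width-independent consistency for all KKT points of margin maximization when both layers are trained (Theorem \ref{thm:kkt}).

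Linear classifiers need neither a margin nor smoothness once $n\gg d$. Our third result shows that wide networks lose this property. There is a separable distribution in dimension $O(\log n)$ on which randomly initialized SGD has test error $o(1)$ for $k\le n/\log^4n$, and test error $1-o(1)$ for $k\ge n^{15}$ (Theorem \ref{thm:width}).

Section \ref{sec:related} reviews earlier work. The three results are developed in Sections \ref{sec:threshold}, \ref{sec:slope} and \ref{sec:width}, and their proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

The closest work is \cite{BGMS}. Lemma \ref{lem:potentials} is their Perceptron-style calculation, kept separately for each neuron and each example. Later analyses treat noise-injected SGD for ReLU networks \cite{WGC}, the tangent kernel regime \cite{JT}, and the shape of the limiting decision boundary \cite{SBG,LLWA}. Shamir \cite{Shamir} shows that gradient methods do not overfit with linear predictors. The generalization bounds in this line assume a margin. Frei et al.\ \cite{FVBS} analyze KKT points of Leaky ReLU networks on nearly orthogonal data, where the dimension exceeds the sample size.

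Frei, Cao and Gu \cite{FCG} study Leaky ReLU networks of any width under a soft margin, and they also allow label noise. Their guarantee is for an iterate of online SGD, which sees each example once. Ours are for the global minimum reached by reusing the sample, and Remark \ref{rem:onepass} shows that the two behave differently.

For Gaussian inputs, Braun and Imaizumi \cite{BI} analyze XOR classification without a margin, for suitable widths, steps and batch sizes. Tsikouras et al.\ \cite{TPIHM} analyze a linear teacher under small initialization. Paccolat et al.\ \cite{PSW} use scaling arguments to predict learning curves of kernel classifiers when the classes touch. We know of no earlier width-independent guarantee for the zero-loss network of \cite{BGMS} on Gaussian inputs.

Several of our tools are classical. Compression bounds are due to \cite{LW}, and counting only the distinct examples that a Perceptron uses is standard \cite{GHS}. Conditions on the mass near a boundary, and boundaries given as graphs, are familiar from \cite{MT}. We use the fast-rate bound of \cite{SST} and the approximation of zonoids in \cite{Mat}, which Bach \cite{Bach} applied to networks. Giving each example a private coordinate, as in Theorem \ref{thm:lower}, resembles the construction of \cite{NK}. Overfitting by multi-pass SGD is also known in stochastic convex optimization \cite{VKL}.

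\section{The Soft Margin Threshold}
\label{sec:threshold}

\subsection{Upper Bound}

Let $\mu_j=y_j\ip{w^*,x_j}$ and $\mu=\min_j\mu_j$. At any time, let $T_j$ be the number of updates made so far on index $j$, and define
\[
T=\sum_jT_j,\qquad F=\eta\sum_jT_j\mu_j,\qquad G^2=\avg_i\|b_i\|^2 .
\]

\begin{lemma}
\label{lem:potentials}
At all times, and for every neuron $i$,
\[
G^2\le1+(2+\eta)\eta T\le1+(2+\eta)\frac F\mu,\qquad
\alpha F-1\le\ip{b_i,w^*}\le F+1,\qquad
F\le\frac{4+\eta}{\alpha^2\mu}.
\]
In particular $T\le(4+\eta)/(\eta\alpha^2\mu^2)$, and SGD reaches zero loss almost surely.
\end{lemma}

The number of updates may far exceed $n$. However, if they fall on few distinct examples, the output is still compressed. If they fall on many, then some of those examples are far from the hyperplane, and $F$ is large.

\begin{lemma}
\label{lem:dichotomy}
Assume \eqref{eq:soft} and let $q\ge\max\{1,12\log(1/\delta)\}$. With probability at least $1-3\delta$ we have $\mu\ge\gamma(\delta/n)^{1/\kappa}$, and at convergence
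\[
\text{either}\quad\err(\hat f)\le\frac{2q\ell}n\qquad\text{or}\quad F>\frac{\eta\gamma q}2\Big(\frac q{4n}\Big)^{1/\kappa}.
\]
\end{lemma}

For large $q$, Lemma \ref{lem:potentials} excludes the second alternative. This gives the upper bound.

\begin{theorem}
\label{thm:upper}
Let $\D$ have a $(\gamma,\kappa)$-soft margin, and put $\Gamma=(8+2\eta)/(\eta\alpha^2\gamma^2)$. For every width and initialization, with probability at least $1-3\delta$,
\[
\err(\hat f)\le2\ell\Big(\frac{4\Gamma^\kappa}{\delta\,n^{\kappa-1}}\Big)^{\frac1{\kappa+1}}+\frac{24\ell^2}n .
\]
\end{theorem}

\subsection{Lower Bound}

The dependence on both $n$ and $\gamma$ is tight up to the logarithm.

\begin{theorem}
\label{thm:lower}
For all $\alpha,\eta$ there is $c>0$ with the following property. Let $\kappa\ge1$ and $\gamma\le1/4$. For every sufficiently large $n$ there is a distribution with a $(\gamma,\kappa)$-soft margin, on unit vectors in dimension $O(n)$, such that for every width and initialization, with probability at least $2/3$,
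\[
\err(\hat f)\ge\min\Big\{0.9,\;c\,\gamma^{-\frac{2\kappa}{\kappa+1}}n^{-\frac{\kappa-1}{\kappa+1}}\Big\}.
\]
\end{theorem}

The construction contains a rare pair of nearby points with opposite labels. Separating them slowly pushes the network the wrong way on a cluster of easier points. SGD keeps repairing the training points of that cluster, and each repair partly memorizes the point on which it is made. In the end the memorized points are the only ones in the cluster that are classified correctly.

\begin{remark}
\label{rem:onepass}
The loss of accuracy is caused by training to convergence. A uniformly random iterate of a single pass over $S$ has expected error $O\big((\gamma^2n)^{-\kappa/(\kappa+2)}+\log(n)/n\big)$ for fixed $\alpha,\eta$ and every fixed $\kappa>0$ (Section \ref{app:upper}). Since $\frac\kappa{\kappa+2}>\frac{\kappa-1}{\kappa+1}$, reaching the global minimum worsens the worst-case exponent for every finite $\kappa$.
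\end{remark}

\section{Generalization at the Threshold}
\label{sec:slope}

\subsection{Slope Bound}

By Theorem \ref{thm:lower}, a dimension-free argument for $\kappa=1$ must use more than the mass near the hyperplane. Our starting point is that the lower bound on $\ip{b_i,w^*}$ in Lemma \ref{lem:potentials} holds for each neuron.

Say that $f$ has \emph{slope} $s$ if $f(x+tw^*)-f(x)\ge st$ for all $x\in\R^d$ and $t\ge0$. For a network $f=\sum_ia_i\sigma(\ip{w_i,\cdot})$, write $\|f\|=\sum_i|a_i|\|w_i\|$. The SGD iterates satisfy $\|f\|\le G$. By Lemma \ref{lem:potentials} and \eqref{eq:update},
\begin{equation}
\label{eq:slope}
F\ge2/\alpha\quad\Longrightarrow\quad f\text{ has slope }\alpha^2F/2 .
\end{equation}
The next lemma measures the norm against the slope, where a margin bound would measure it against the smallest training output.

\begin{lemma}
\label{lem:slope}
Let $\D$ be $(\gamma,\kappa)$-smooth, and fix $h\in(0,1]$ and $\Lambda>0$. With probability at least $1-\delta$, every network $f$ of any width with zero training error, some slope $s>0$, and $\|f\|\le\Lambda s$ satisfies
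\[
\err(f)\le(h/\gamma)^\kappa+\frac{C\ell^3(1+\Lambda^2/h^2)}n .
\]
\end{lemma}

The proof moves every example a distance $h$ away from the hyperplane. On the moved sample $f$ has margin $sh$, and smoothness bounds the cost of moving back.

When $F\ge2/\alpha$, Lemma \ref{lem:potentials} and \eqref{eq:slope} bound the squared ratio of norm to slope by a multiple of $1/(F\mu)$. This bound \emph{improves} as $F$ grows. The two alternatives in Lemma \ref{lem:dichotomy} therefore complement each other: a run that uses few examples is compressed, and a run that uses many produces a steep network.

\begin{theorem}
\label{thm:smooth}
Let $\D$ be $(\gamma,\kappa)$-smooth with $1/2<\kappa\le1$. Let $\delta\le1/50$ and $A=(1+1/\eta)/(\alpha\gamma)^4$. For every dimension, width and initialization, with probability at least $1-4\delta$,
\[
\err(\hat f)\le C\ell^3\Big(\frac{A^\kappa}{\delta\,n^{2\kappa-1}}\Big)^{\frac1{2\kappa+3}} .
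\]
\end{theorem}

In particular, the error is $\tilde O(n^{-1/5})$ for every bounded density, and it tends to zero for every density in $L^p$ with $p>2$. Normalized Gaussian inputs are uniform on the sphere. For them, a sharper count of the updates gives the optimal dependence on the dimension.

\begin{theorem}
\label{thm:gauss}
Let $x$ be uniform on the unit sphere in $\R^d$, $d\ge2$, and let $y=\operatorname{sign}\ip{w^*,x}$. Let $\delta\le1/50$. For every width and initialization, with probability at least $1-6\delta$,
\[
\err(\hat f)\le\frac{C\ell^5}\alpha\Big(\frac{(1+1/\eta)\,d}{\delta n}\Big)^{1/5}.
\]
\end{theorem}

This holds in cases where the usual quantities are provably too large. For $d=2$, with probability $0.99$ two oppositely labeled examples lie at distance $O(1/n)$. Since $\hat f$ is $\|\hat f\|$-Lipschitz, $G\ge\|\hat f\|=\Omega(n)$. Lemma \ref{lem:potentials} then gives $T=\Omega(n^2)$ for fixed $\eta$.

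\subsection{Training Both Layers}

The slope argument is not tied to the hinge loss or to a fixed second layer. Consider
\begin{equation}
\label{eq:kkt}
\min_{a,w}\ \frac12\sum_i\big(a_i^2+\|w_i\|^2\big)\qquad\text{subject to}\qquad y_j\sum_ia_i\sigma(\ip{w_i,x_j})\ge1\quad\text{for all }j .
\end{equation}
If gradient flow on both layers brings the total logistic loss below $\log2$, each of its limit directions is that of a KKT point of \eqref{eq:kkt} \cite{LL}.

\begin{theorem}
\label{thm:kkt}
Fix $d\ge3$, $\alpha$, $\gamma$ and $\delta$, and let $\D$ be $(\gamma,1)$-smooth. With probability at least $1-3\delta$, all KKT points of \eqref{eq:kkt}, at all widths simultaneously, have test error $\tilde O(n^{-3/(2d+1)})$.
\end{theorem}

\section{Narrow and Wide Networks: Success and Failure}
\label{sec:width}

The distribution in Theorem \ref{thm:lower} has dimension proportional to $n$, so its inputs supply the room for memorization. The hidden layer can supply that room too.

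\begin{theorem}
\label{thm:width}
Fix $\alpha$ and $\eta$. For every sufficiently large $n$ there is a linearly separable distribution in dimension $d=\lceil2\log_2n\rceil+4$ with the following property. Initialize the entries of $W$ independently and uniformly in $\{\pm1/\sqrt{2kd}\}$. Then SGD reaches zero loss, and with probability $1-o(1)$,
\[
\err(\hat f)=o(1)\quad\text{if }k\le n/\log^4n,\qquad\qquad\err(\hat f)=1-o(1)\quad\text{if }k\ge n^{15}.
\]
All but $o(1)$ of the distribution lies at distance $1/2$ from the separating hyperplane.
\end{theorem}

So a sample of size $2^{\Omega(d)}$ can be insufficient for a wide network, although $O(d)$ examples give any fixed accuracy for a linear classifier.

The proof uses $O(\log n)$ rare examples of very small norm. Fitting them amplifies the random signs of the initialization and turns the hidden layer into a lookup table, in which each positive neuron responds to a single vertex of a hypercube. The last rare example to be fitted sets the default value of the table to the wrong label. SGD then corrects only the entries that occur in the training set.

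\section{Conclusion}

Without a margin, the guarantee of \cite{BGMS} deteriorates at a rate that we have determined, and it vanishes at the exponent of Gaussian data. Smooth distributions are learned beyond this point because a network that has used many examples is steep across the separator. When neither condition holds, over-parameterization by itself can cause complete failure.

Several questions remain. We do not know whether the exponent $1/5$ or the condition $\kappa>1/2$ is optimal, and the rate in Theorem \ref{thm:kkt} deteriorates with the dimension. Our lower bounds choose the distribution as a function of $n$. Whether SGD can be inconsistent on one fixed separable distribution in a fixed dimension is open.

\appendix
\section{Appendix}

\subsection{Missing Proofs for Section \ref{sec:threshold}}

\subsubsection{Proof of Lemma \ref{lem:potentials}}

We have $p_i\ip{b_i,x}=\sigma_i(\ip{b_i,x})$. An update therefore increases $G^2$ by at most $2\eta yf(x)+\eta^2\le\eta(2+\eta)$. Together with $\eta T\le F/\mu$, this proves the first claim. An update on index $j$ increases $\ip{b_i,w^*}$ by between $\alpha\eta\mu_j$ and $\eta\mu_j$, which proves the second.

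The third is immediate if $\alpha F<1$. Otherwise $(\alpha F-1)^2\le G^2\le1+(2+\eta)F/\mu$, so
\[
\alpha^2F\le2\alpha+(2+\eta)/\mu\le(4+\eta)/\mu .
\]
Thus there are finitely many updates. Almost surely every index is drawn after the last one, so the final loss is zero. \qed

\subsubsection{Proof of Lemma \ref{lem:dichotomy}}

The bound on $\mu$ fails with probability at most $\delta$, by \eqref{eq:soft} and a union bound. Let $N$ be the number of indices that are ever updated.

Condition on the initialization and on the sequence of drawn indices, both of which are independent of $S$. For $I\subseteq[n]$, let $f_I$ be the limit of the run that skips all steps whose index is outside $I$. It depends only on the examples in $I$. If $I$ is the set of updated indices, the two runs agree step by step, so $f_I=\hat f$.

Put $\epsilon=2q\ell/n$. We may assume $q\le n/2$, since otherwise $\epsilon>1$. For fixed $I$ with $|I|\le q$, the probability that $\err(f_I)>\epsilon$ while $f_I$ is correct on all examples outside $I$ is at most $e^{-\epsilon n/2}=e^{-q\ell}$. There are at most $(2n)^q$ such sets. So, except with probability $\delta^q\le\delta$, the event $N\le q$ implies $\err(\hat f)\le\epsilon$.

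The expected number of $j$ with $\mu_j\le\gamma(q/4n)^{1/\kappa}$ is at most $q/4$. By Chernoff's bound this number is at most $q/2$, except with probability $e^{-q/12}\le\delta$. In that case, whenever more than $q$ indices have been updated,
\begin{equation}
\label{eq:many}
F>\frac{\eta\gamma q}2\Big(\frac q{4n}\Big)^{1/\kappa}.
\end{equation}
This proves the lemma. \qed

\subsubsection{Proof of Theorem \ref{thm:upper} and Remark \ref{rem:onepass}}
\label{app:upper}

Apply Lemma \ref{lem:dichotomy} with $q=\max\{(4\Gamma^\kappa n^2/\delta)^{1/(\kappa+1)},12\ell\}$. Its second alternative would give
\[
F>\frac{\eta\gamma\Gamma}2\Big(\frac n\delta\Big)^{1/\kappa}\ge\frac{4+\eta}{\alpha^2\mu},
\]
contrary to Lemma \ref{lem:potentials}. The first alternative gives the theorem.

For the remark, process the examples once in order, and suppose there are more than $q\ge12\log n$ updates. At the first time this happens $T\le q+1$, so $F\le(1+G)/\alpha=O(\sqrt q)$. Except with probability $1/n$, \eqref{eq:many} also holds. The two are incompatible once $q$ exceeds a large multiple of $n(\gamma^2n)^{-\kappa/(\kappa+2)}$. For such $q$ the expected number of updates is at most $q+1$. Each iterate is independent of the next example, so the expected test errors of the $n$ iterates sum to at most $q+1$. \qed

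\subsubsection{Proof of Theorem \ref{thm:lower}}

Define the following constants, which depend only on $\alpha$ and $\eta$:
\[
C_0=\frac2{\alpha^2}+\eta,\quad K=C_0+\eta+2,\quad R=\Big\lceil\frac{2(K+2)}{\alpha^2\eta}\Big\rceil,\quad C_1=\frac{2(\eta R+3)}{\alpha^2}+\eta,\quad c_0=\frac{\alpha^2}{640C_1}.
\]
Set
\[
\epsilon=\min\big\{0.95,\ (c_0^\kappa\gamma^{-2\kappa}n^{1-\kappa})^{1/(\kappa+1)}\big\},\qquad
\nu=\gamma(4/n)^{1/\kappa},\qquad h=\gamma(\epsilon+4/n)^{1/\kappa}.
\]
As $n\to\infty$ we have $\epsilon n\to\infty$ and $h/\nu\to\infty$. For large $n$, also $h\le1/4$ and
\begin{equation}
\label{eq:balance}
h\nu\epsilon n\le8\gamma^2\epsilon^{1+1/\kappa}n^{1-1/\kappa}\le8c_0 .
\end{equation}

\paragraph{The distribution.} Take orthonormal vectors $e_1=w^*,e_2,e_3,g_1,\dots,g_{100n}$. Let $\bar x=h(e_1-2e_2)$ and $\rho=\sqrt{1-5h^2}$, so that $\rho^2\ge1/2$. There are three kinds of examples.
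\begin{itemize}
\item The \emph{pair} $x_\pm=\sqrt{1-2\nu^2}\,e_3\pm\nu(e_1+e_2)$ has labels $\pm1$ and mass $2/n$ each.
\item The \emph{cluster} points $\bar x+\rho g_a$ have label $+1$ and share mass $\epsilon$ equally.
\item The \emph{easy} point $-e_1$ has label $-1$ and the remaining mass.
\end{itemize}
Their distances from the hyperplane are $\nu$, $h$ and $1$, so \eqref{eq:soft} holds.

\paragraph{A good event.} With probability at least $1-2e^{-2}-o(1)>2/3$, the following hold.
\begin{enumerate}
\item[(i)] $S$ contains both $x_+$ and $x_-$, and at most $\log n$ copies of them in total.
\item[(ii)] $S$ contains at most $2\epsilon n$ cluster points.
\item[(iii)] After each pair update, every index is drawn at least $R$ times before $J=\lfloor1/(\eta\nu)\rfloor-1$ further pair updates have occurred, or else that many never occur.
\end{enumerate}
Items (i) and (ii) are binomial estimates. For (iii), condition on a sample satisfying (i), and fix an index $j$ and the time of the $m$th pair update. Among the later draws that are $j$ or a pair index, each is $j$ independently with probability at least $1/(1+\log n)$. Since $J=\Omega(n^{1/\kappa})$, the probability of seeing $j$ fewer than $R$ times in the first $J-1$ of these draws is $n^{-\omega(1)}$. By Lemma \ref{lem:potentials} only polynomially many values of $m$ are possible, so a union bound applies.

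\paragraph{The dynamics.} Let $B=f(\bar x)$, so $|B|\le1$ initially. After $E$ updates on the easy point, $\ip{b_i,e_1}\ge\alpha\eta E-1$ for all $i$. That point is therefore satisfied once $\eta E\ge2/\alpha^2$, and $\eta E\le C_0$ always. By \eqref{eq:update}:
\begin{itemize}
\item the easy updates raise $B$, by at most $C_0$ in total;
\item a cluster update raises $B$, by at most $5\eta h^2\le\eta$;
\item a pair update lowers $B$, by between $\alpha^2\eta\nu h$ and $\eta\nu h$.
\end{itemize}
Let $U_a$ count the updates on $\bar x+\rho g_a$. No other update changes the $g_a$ coordinate, so
\begin{equation}
\label{eq:cluster}
B-1+\alpha^2\eta U_a/2\ \le\ f(\bar x+\rho g_a)\ \le\ B+1+\eta U_a .
\end{equation}

We claim that $B$ falls below $-\eta R-1$ at some time. Suppose not. Then \eqref{eq:cluster} gives $\eta U_a\le C_1$ for all $a$. Let $P$ be the final number of pair updates. Cluster updates decrease $\ip{b_i,e_1+e_2}$, so this quantity is at most $2+C_0+2\eta\nu P$. Hence
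\[
2\le\hat f(x_+)-\hat f(x_-)\le2\nu(2+C_0+2\eta\nu P),
\]
and $\eta\nu P\ge1/(4\nu)$ for large $n$. By (ii) and \eqref{eq:balance}, the final value of $B$ is at most
\[
1+C_0+10C_1h^2\epsilon n-\frac{\alpha^2h}{4\nu}\le1+C_0-\frac{\alpha^2h}{8\nu}.
\]
This tends to $-\infty$, a contradiction.

Consider the first time that $B<-\eta R-1$, and the last earlier step at which $B$ crossed below $-\eta R$. That step is a pair update, and at least $J$ more occur by the later time. In between, \eqref{eq:cluster} shows that every cluster point with $U_a<R$ is unsatisfied. By (iii), every cluster point in $S$ has $U_a\ge R$ at the end of this interval.

From then on, \eqref{eq:cluster} allows a cluster update only when $B<-K$. Since $\eta R\ge K$, the final value of $B$ is at most $-K+\eta+C_0=-2$. A cluster point outside $S$ has $U_a=0$, so its output is at most $-1$. These points have mass at least $0.99\epsilon$. The theorem follows with $c=0.99c_0$. \qed

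\subsection{Missing Proofs for Section \ref{sec:slope}}

\subsubsection{Proof of Lemma \ref{lem:slope}}

We use the following consequence of \cite[Theorem 1]{SST}. Suppose a class of real functions has Rademacher complexity at most $\mathcal R$ on every sample of size $n$. Then with probability at least $1-\delta$, every $g$ in the class with $y_jg(x_j)\ge1$ for all $j$ satisfies
\begin{equation}
\label{eq:sst}
\Prob(yg(x)\le0)\le C\Big(\mathcal R^2\log^3n+\frac{\log(1/\delta)}n\Big).
\end{equation}
This is their bound at zero empirical loss, for the smooth loss equal to $1$ on $z\le0$, to $(1+\cos\pi z)/2$ on $[0,1]$, and to $0$ on $z\ge1$.

Put $\tilde x=x+yhw^*$. The moved examples $(\tilde x_j,y_j)$ are i.i.d.\ and have norm at most $2$. Let $f$ be as in the lemma and let $g=f/(sh)$. Then
\begin{equation}
\label{eq:moved}
\|g\|\le\Lambda/h,\qquad y_jg(\tilde x_j)\ge1\quad\text{for all }j .
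\end{equation}
On each line parallel to $w^*$, the function $f$ has exactly one zero. Its position $\phi(x_\perp)$ is Lipschitz in $x_\perp$. If $yf(x)\le0<yf(\tilde x)$, this zero lies between $x$ and $\tilde x$. Smoothness therefore gives
\begin{equation}
\label{eq:back}
\err(f)\le(h/\gamma)^\kappa+\Prob(yg(\tilde x)\le0).
\end{equation}
Networks with $\|g\|\le\Lambda/h$ lie in the convex hull of the functions $\pm\sigma(\ip{u,\cdot})$ with $\|u\|\le\Lambda/h$. By the contraction inequality, $\mathcal R\le4\Lambda/(h\sqrt n)$. Apply \eqref{eq:sst} to the moved distribution and substitute in \eqref{eq:back}. \qed

\subsubsection{Proof of Theorem \ref{thm:smooth}}

Define $\epsilon$ by $\epsilon^{2+3/\kappa}=An^{1/\kappa-2}\delta^{-1/\kappa}$. We must show $\err(\hat f)\le C\ell^3\epsilon$, so we may assume $\epsilon\le1$. Since $\kappa\le1$,
\[
\epsilon n\ge\epsilon^{1+1/\kappa}n\ge\epsilon^{2+3/\kappa}n\ge A\delta^{-1/\kappa}.
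\]
Thus $q=\epsilon n$ is at least $1/\delta\ge12\log(1/\delta)$. Put
\[
\mu_0=\gamma(\delta/n)^{1/\kappa},\qquad F_0=\frac{\eta\gamma\epsilon n}2\Big(\frac\epsilon4\Big)^{1/\kappa}\ge\frac{\eta\gamma A}{2(4\delta)^{1/\kappa}}\ge\frac2\alpha .
\]
By Lemma \ref{lem:dichotomy}, $\mu\ge\mu_0$, and either $\err(\hat f)\le2\ell\epsilon$ or $F>F_0$. In the second case $\hat f$ has slope $s=\alpha^2F/2$ by \eqref{eq:slope}. Also $G^2\le(3+\eta)F/\mu$, because $F\ge1\ge\mu$. Hence
\begin{equation}
\label{eq:ratio}
\frac{\|\hat f\|^2}{s^2}\le\Lambda^2:=\frac{4(3+\eta)}{\alpha^4F_0\mu_0}.
\end{equation}
This $\Lambda$ does not depend on the sample. Apply Lemma \ref{lem:slope} with $h=\gamma\epsilon^{1/\kappa}$. We have $(h/\gamma)^\kappa=\epsilon$, $1/n\le\epsilon$, and
\[
\frac{\Lambda^2}{h^2n}\le CAn^{1/\kappa-2}\delta^{-1/\kappa}\epsilon^{-1-3/\kappa}=C\epsilon .
\]
The two lemmas fail with total probability at most $4\delta$. \qed

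\subsubsection{Proof of Theorem \ref{thm:gauss}}

The uniform distribution on the sphere has a $(d^{-1/2},1)$-soft margin. Lemma \ref{lem:slope} also holds for it with these parameters. Indeed, multiply each input by an independent radius so that it becomes uniform in the ball. By homogeneity, this changes neither the training error nor the test error of any network.

Define $\epsilon$ by $\epsilon^5=(1+1/\eta)d/(\alpha^5\delta n)$. We may assume $\epsilon\le1$, which implies $n\ge d$. Put
\[
q=\epsilon n,\qquad h=\frac\epsilon{\sqrt d},\qquad \mu_0=\frac\delta{n\sqrt d},\qquad F_0=\frac{\eta\epsilon^2n}{8\sqrt d}.
\]
From $\epsilon\ge\epsilon^2\ge\epsilon^5$ we get $q\ge1/\delta$ and $F_0\ge2/\alpha$. By Lemma \ref{lem:dichotomy} it remains to treat the case $\mu\ge\mu_0$ and $F>F_0$. There it suffices to find a deterministic bound $\Lambda$ on the ratio of norm to slope with $\Lambda^2/(h^2n)\le C\ell^2\epsilon$.

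If $d\le96\ell^2$, the value in \eqref{eq:ratio} works, since it gives $\Lambda^2/(h^2n)\le Cd\epsilon$.

Suppose $d>96\ell^2$. We tilt $w^*$ toward the examples nearest the hyperplane to obtain a better separator of the sample. Put
\[
M=\frac d{32\ell},\qquad t=\frac M{n\sqrt d}\le\frac12,\qquad J=\{j:\mu_j\le t\}.
\]
Since $\mathbb E|J|\le M$ and $M\ge3\ell$, we have $|J|\le2M$ except with probability $\delta$. Write $y_jx_j=\mu_jw^*+\xi_j$ and $z=\sum_{j\in J}\xi_j$. Given all the $\mu_j$, the $\xi_j$ are independent and uniform on spheres of radius at most $1$ in dimension $d-1$. Given also $\xi_l$, each $\ip{\xi_l,\xi_j}$ with $j\ne l$ is centered and sub-Gaussian with variance proxy $1/(d-1)$. Therefore, except with probability $2ne^{-(d-1)/(16M)}\le\delta$,
\[
\Big|\ip{\xi_l,z}-\mathbf 1[l\in J]\,\|\xi_l\|^2\Big|\le\frac12\qquad\text{for all }l .
\]
Summing over $l\in J$ gives $\|z\|^2\le3M\le d$. So $u=w^*+tz$ has norm at most $2$. For $l\notin J$ we have $y_l\ip{u,x_l}\ge t/2$. For $l\in J$ we have $\|\xi_l\|^2\ge3/4$, and hence $y_l\ip{u,x_l}\ge t/4$.

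Every update thus increases each $\ip{b_i,u}$ by at least $\alpha\eta t/4$. It follows that
\[
\frac{\alpha\eta Tt}4-2\le\avg_i\ip{b_i,u}\le F+1+t\sqrt d\,G .
\]
Substitute this bound on $\eta T$ in $G^2\le1+(2+\eta)\eta T$, and solve the quadratic inequality using $F\ge2$. The result is
\[
G^2\le C\Big(\frac{(1+\eta)F}{\alpha t}+\frac{(1+\eta)^2d}{\alpha^2}\Big).
\]
Divide by $s^2=\alpha^4F^2/4$, and use $F>F_0$ and $tF_0=\eta\epsilon^2/(256\ell)$:
\[
\frac{\|\hat f\|^2}{s^2}\le C\Big(\frac{(1+1/\eta)\ell}{\alpha^5\epsilon^2}+\alpha^4\delta^2\epsilon^6\Big)\le\Lambda^2:=\frac{2C(1+1/\eta)\ell}{\alpha^5\epsilon^2}.
\]
Then $\Lambda^2/(h^2n)=2C\ell\delta\epsilon$, as required. The failure probabilities add to at most $6\delta$. \qed

\subsubsection{Proof of Theorem \ref{thm:kkt}}

Here constants may depend on $d,\alpha,\gamma,\delta$. At a KKT point there are $\lambda_j\ge0$, and subgradients $p_{ij}\in[\alpha,1]$ of $\sigma$ at $\ip{w_i,x_j}$, such that
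\[
w_i=a_i\sum_j\lambda_jp_{ij}y_jx_j,\qquad a_i=\sum_j\lambda_jy_j\sigma(\ip{w_i,x_j}),\qquad\lambda_j\big(y_jf(x_j)-1\big)=0 .
\]
These give $\|w_i\|^2=a_i^2$ and $\|f\|=\sum_ia_i^2=\sum_j\lambda_j$. They also give $a_i\ip{w_i,w^*}\ge\alpha a_i^2\mu\|f\|$. Hence $f$ has slope $\alpha^2\mu\|f\|^2$.

We need a version of \eqref{eq:sst} for fixed dimension. Let $\rho=2(d-1)/(d+2)$. By \cite{Mat}, every function $\sum_i|\ip{u_i,x}|$ on $\R^d$ can be approximated within a factor $1+\tau$ by such a sum with $O\big((\tau^{-2}\log(1/\tau))^{\rho/2}\big)$ terms. A network is a linear function plus the difference of two such sums. Take $\tau$ to be a small multiple of $1/L$ and round the weights. This shows that the networks of norm at most $L\ge1$ have a uniform $1/4$-cover on the ball of radius $2$, of log-cardinality $\tilde O(L^\rho)$.

If a network has margin $1$ on the sample, its cover element $g'$ has $y_jg'(x_j)>1/2$ for all $j$. Wherever the network errs, $yg'(x)\le1/2$. A union bound over the cover shows that, with probability $1-\delta$, all such networks have error $\tilde O(L^\rho/n)$.

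Put $\epsilon=n^{-(2-\rho)/(2+\rho)}=n^{-3/(2d+1)}$ and $L_0=(\epsilon n)^{1/\rho}$. Except with probability $\delta$ we have $\mu\ge\gamma\delta/n$. If $\|f\|\le L_0$, the preceding bound gives error $\tilde O(\epsilon)$. Otherwise the ratio of norm to slope is at most $\Lambda=n/(\alpha^2\gamma\delta L_0)$. Take $h=\gamma\epsilon$ and apply the preceding bound to the moved sample. By \eqref{eq:moved} and \eqref{eq:back},
\[
\err(f)\le\epsilon+\tilde O\Big(\frac1n\Big(\frac n{L_0\epsilon}\Big)^\rho\Big)=\epsilon+\tilde O\big(n^{\rho-2}\epsilon^{-1-\rho}\big)=\tilde O(\epsilon).
\]
None of the three events used depends on the width. \qed

\subsection{Missing Proofs for Section \ref{sec:width}}

\subsubsection{Proof of Theorem \ref{thm:width}}

Constants here depend only on $\alpha$ and $\eta$. The networks of width $2k$ have VC dimension $V=O(kd\log(kd))$ \cite{BHLM}. With probability $1-1/n$, all of them with zero training error have test error $O(V\log(n)/n)$ \cite{BEHW}. For $k\le n/\log^4n$ this is $o(1)$ on any separable distribution in dimension $O(\log n)$. From now on, $k\ge n^{15}$.

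Write $w_i=b_i$ for the positive neurons and $u_i=-b_i$ for the negative ones, so that
\[
f(x)=\tfrac12\big[\avg_i\sigma(\ip{w_i,x})-\avg_i\sigma(\ip{u_i,x})\big].
\]
Let $r=\lceil2\log_2n\rceil$, $D=2^r$ and $\omega=d^{-1/2}$. Name the coordinate vectors $e_0=w^*,e_1,\dots,e_r,g_1,g_2,g_3$. Every coordinate of every neuron starts at $\pm\omega$. Let $\mathbf s_i\in\{\pm1\}^r$ be the initial signs of $w_i$ on $e_1,\dots,e_r$.

\paragraph{The distribution.} Set
\[
L=n^5,\qquad\lambda_1=\lambda_2=n^{-10},\qquad\lambda=n^{-14},\qquad\lambda_3=n^{-18},\qquad\zeta=n^{-100},
\]
\[
\beta=r-1-\frac{1-\alpha}{\alpha D}-\frac2{\alpha n},\qquad
c_1=\frac{r+1-\alpha\beta}{1-\alpha^2},\qquad c_2=\frac{\beta+\alpha(r-1)}{1-\alpha^2},\qquad c_3=\frac{2r}{1-\alpha^2}.
\]
The $c_m$ are positive and $O(r)$, and they satisfy
\begin{equation}
\label{eq:cs}
c_1+\alpha c_2-c_3=1-r,\qquad\alpha c_1+c_2-\alpha c_3=\beta .
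\end{equation}
Each of the following $2r+3$ \emph{short} examples has mass $n^{-1/2}$:
\[
(\pm\lambda e_a+\zeta e_0,+1)\ \ (a\in[r]),\qquad(\lambda_1g_1+\zeta e_0,+1),\qquad(\lambda_2g_2-\zeta e_0,-1),\qquad(\lambda_3g_3+\zeta e_0,+1).
\]
The remaining mass is uniform on the \emph{bulk} points. These have label $+1$ and are indexed by $\xi\in\{\pm1\}^r$:
\[
x_\xi=\frac{e_0}2+\bar x_\xi,\qquad
\bar x_\xi=L\Big[\frac{(1-\alpha)\lambda}4\sum_{a=1}^r\xi_ae_a+\frac{1+\alpha^2}2\big(c_1\lambda_1g_1-c_2\lambda_2g_2-c_3\lambda_3g_3\big)\Big].
\]
All inputs have norm at most $1$, and $e_0$ separates them.

\paragraph{A good event.} The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(E1)] Each short example occurs $(1+o(1))\sqrt n$ times in $S$.
\item[(E2)] The empirical distribution of the $\mathbf s_i$ is within $n^{-6}$ of uniform in total variation.
\item[(E3)] During the first $n^{40}$ steps, every index is drawn in any $n^2$ consecutive steps.
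\item[(E4)] In any interval of these steps and for each $a$, the numbers $X,X'$ of draws of the two examples on $e_a$ satisfy $\alpha X-X'\le n$ and $\alpha X'-X\le n$.
\end{enumerate}
Items (E1) and (E3) follow from Chernoff and union bounds. For (E2), the expected distance is at most $\sqrt{D/k}=O(n^{-13/2})$. For (E4), given (E1), the difference $\alpha X-X'$ is a random walk with steps $\alpha$ and $-1$, each of probability $1/2+o(1)$. From any starting time it reaches $n$ with probability $e^{-\Omega(n)}$.

We follow the run for $n^{40}$ steps, or until it has made $n^{9/2}$ bulk updates if that comes first. Step 4 shows that it converges before either limit. Within these limits, two effects are small:
\begin{itemize}
\item The bulk updates move each coordinate other than $e_0$ of each neuron by a total distance of $O(rn^{-1/2})=o(\omega)$.
\item The term $\pm\zeta e_0$ changes each pre-activation on a short example by $O(n^{-60})$.
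\end{itemize}

\paragraph{Step 1: the coordinates $g_m$.} Suppose that $P$ updates have been made on the example on $g_m$, and put $\theta_m=(1+\alpha^2)\eta\lambda_m^2P/2$. Take $m\in\{1,3\}$ first. Each such update raises $\ip{w_i,g_m}$ and lowers $\ip{u_i,g_m}$ by at least $\alpha\eta\lambda_m$. After $O(1/\lambda_m)$ of them, the gates on this example are permanently $1$ for positive neurons and $\alpha$ for negative ones. Hence
\[
\lambda_m\ip{w_i,g_m}=\frac{2\theta_m}{1+\alpha^2}+O(\lambda_m),\qquad
\lambda_m\ip{u_i,g_m}=-\frac{2\alpha\theta_m}{1+\alpha^2}+O(\lambda_m).
\]
For $m=2$ the same holds with $w_i$ and $u_i$ exchanged. In each case the example has $yf(x)=\theta_m+O(\lambda_m)$.

So $\theta_m\le1+O(\lambda_m)$ always, and the example is updated $O(\lambda_m^{-2})$ times. By (E3), $\theta_m=1+O(\lambda_m)$ from some step $O(n^2\lambda_m^{-2})$ onward. Fix $t_1=\Theta(n^{22})$ by which this has happened for $m=1,2$.

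\paragraph{Step 2: the coordinates $e_a$.} Fix $a\in[r]$ and call its two examples $+$ and $-$. Let $P$ and $Q$ be $\eta\lambda$ times their numbers of updates. In this step, $w$ and $u$ denote the $e_a$ coordinate of a positive and of a negative neuron. We claim that the increments over every time interval satisfy
\begin{equation}
\label{eq:window}
\alpha\Delta Q-\Delta P\le\omega/2,\qquad\alpha\Delta P-\Delta Q\le\omega/2 .
\end{equation}

Assume this for all intervals ending by time $t$. A single update on $+$ or $-$ moves a coordinate by $o(\omega)$. So up to time $t+1$ the positive neurons keep their initial gates on $+$ and $-$, and according to the initial sign,
\begin{equation}
\label{eq:split}
w=\omega+P-\alpha Q+o(\omega)\ge\omega/3\qquad\text{or}\qquad w=-\omega+\alpha P-Q+o(\omega)\le-\omega/3 .
\end{equation}
An update on $+$ raises $f(e_a)$ by at most $\eta\lambda$. An update on $-$ lowers every $\sigma(w)$ by exactly $\alpha\eta\lambda$. It raises every $u$ by $\eta\lambda$ or by $\alpha\eta\lambda$, the latter only if $u\ge-O(n^{-46})$. Thus it raises every $\sigma(u)$ by at least $\alpha\eta\lambda-O(n^{-46})$. Over any interval ending by time $t+1$,
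\begin{equation}
\label{eq:drift}
\Delta f(e_a)\le\Delta P-\alpha\Delta Q+o(\omega).
\end{equation}
The output on $+$ is $\lambda f(e_a)+O(n^{-60})$. Apply \eqref{eq:drift} from just after the last update on $+$, or from time $0$ if there is none. This gives $f(e_a)\le1/\lambda+o(\omega)$ throughout. When $+$ is satisfied, $f(e_a)\ge1/\lambda-o(\omega)$.

Between any two times at which $+$ is satisfied, \eqref{eq:drift} therefore gives $\alpha\Delta Q-\Delta P\le o(\omega)$. While $+$ is unsatisfied, each of its draws is an update, and (E4) gives $\alpha\Delta Q-\Delta P\le\eta\lambda n=o(\omega)$. Split any interval at the first and last times when $+$ is satisfied. This proves the first inequality in \eqref{eq:window} up to time $t+1$. The second is symmetric, and the claim follows by induction.

While $u\ge1$, its increment is $\alpha\Delta Q-\Delta P+o(\omega)$. The symmetric statement holds while $u\le-1$. So \eqref{eq:window} gives $|u|\le3$ at all times.

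Put $Z=\lambda(P-\alpha Q)$ and $Z'=\lambda(Q-\alpha P)$, both at least $-\lambda$. Let $\pi=1/2+O(n^{-6})$ be the fraction of positive neurons that start with $w>0$. By \eqref{eq:split}, the outputs $f_+$ and $f_-$ on the two examples satisfy
\[
2f_+=\pi Z-\alpha(1-\pi)Z'+O(\lambda),\qquad2f_-=(1-\pi)Z'-\alpha\pi Z+O(\lambda).
\]
Hence $(1-\alpha^2)\pi Z=2f_++2\alpha f_-+O(\lambda)$, and symmetrically for $Z'$. Since $f_\pm\le1+O(\lambda)$, both $Z$ and $Z'$ are always at most $4/(1-\alpha)+O(n^{-6})$. As $Z+Z'=(1-\alpha)\lambda(P+Q)$, the two examples are updated $O(\lambda^{-2})$ times.

So, by a time $t_2=\Theta(n^{30})$, there have been $n^2$ consecutive steps with no update on either example. During these steps $Z$ and $Z'$ are constant, and by (E3) each example is drawn and found satisfied. Thus $Z,Z'\ge4/(1-\alpha)-O(n^{-6})$. By \eqref{eq:window}, neither drops by more than $\lambda$ afterwards. In summary, $|\lambda\ip{w_i,e_a}|\le4/(1-\alpha)+O(n^{-6})$ at all times, and from time $t_2$ on,
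\begin{equation}
\label{eq:keys}
\lambda\ip{w_i,e_a}=\frac{4\,\mathbf s_{i,a}}{1-\alpha}+O(n^{-6}).
\end{equation}

\paragraph{Step 3: there are $O(1)$ bulk updates before $t_2$.} After $U$ bulk updates, $\ip{b_i,e_0}\ge\alpha\eta U/2-1$ for every neuron. Therefore
\begin{equation}
\label{eq:bulk}
f(x_\xi)\ge f(\bar x_\xi)+\alpha^2\eta U/4-1/2 .
\end{equation}
Up to time $t_2$, the coordinate $g_3$ contributes $O(rL\lambda_3(1+\lambda_3t_2))=o(1)$ to each pre-activation on $\bar x_\xi$. Up to time $t_1$, the coordinates $e_a$ contribute $O(rL\lambda(1+\lambda t_1))=o(1)$. By Step 1, and up to $o(1)$, the coordinates $g_1,g_2$ contribute $L(c_1\theta_1+\alpha c_2\theta_2)\ge0$ for positive neurons and $-L(\alpha c_1\theta_1+c_2\theta_2)\le0$ for negative ones. So $f(\bar x_\xi)\ge-o(1)$ until $t_1$.

Between $t_1$ and $t_2$, Steps 1 and 2 and \eqref{eq:cs} give
\[
\ip{w_i,\bar x_\xi}\ge L(c_3+1-2r)-o(1)>0,\qquad\ip{u_i,\bar x_\xi}=-L(\beta+\alpha c_3)+o(1)<0 .
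\]
So $f(\bar x_\xi)>0$ there. By \eqref{eq:bulk}, $U=O(1)$ at time $t_2$.

\paragraph{Step 4: the lookup table.} Let $\tau=c_3(1-\theta_3)$. It is non-increasing and at least $-O(r\lambda_3)$. From time $t_2$ on, \eqref{eq:cs} and \eqref{eq:keys} give
\begin{equation}
\label{eq:table}
\ip{w_i,\bar x_\xi}=L\big(\ip{\mathbf s_i,\xi}-r+1+\tau\big)+o(1),\qquad\ip{u_i,\bar x_\xi}=-L(\beta+\alpha\tau)+o(1).
\end{equation}
By (E2), $f(\bar x_\xi)=L\psi(\tau)+o(1)$, where for uniform $\mathbf s\in\{\pm1\}^r$,
\[
\psi(\tau)=\tfrac12\big[\mathbb E_{\mathbf s}\,\sigma(\ip{\mathbf s,\xi}-r+1+\tau)-\sigma(-\beta-\alpha\tau)\big].
\]
The function $\psi$ does not depend on $\xi$, and its slopes lie in $[\alpha/2,1]$. Our choice of $\beta$ gives
\[
\psi(0)=\tfrac12\big[\alpha(1-r)+(1-\alpha)/D+\alpha\beta\big]=-1/n .
\]
Thus $f(\bar x_\xi)\ge-n^4-o(1)$, and \eqref{eq:bulk} gives $U=O(n^4)$. The limit on bulk updates is never reached. There are $O(n^{36})$ updates in all, so by (E3) SGD converges within $O(n^{38})$ steps. Convergence requires $\theta_3=1+O(\lambda_3)$. It therefore occurs after $t_2$, with $L\psi(\tau)=-n^4+o(1)$.

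Call a time after $t_2$ \emph{low} if $L\psi(\tau)\le2$. By \eqref{eq:bulk}, all bulk updates after $t_2$ occur at low times. At a low time $|\tau|=O(1/n)$, and the $e_0$ coordinates are $O(n^4)=o(L)$. Note that $\ip{\mathbf s,\xi}-r+1$ equals $1$ if $\mathbf s=\xi$, and is at most $-1$ otherwise. By \eqref{eq:table}, the gates on $x_\xi$ and on $\bar x_\xi$ then agree. They equal $1$ for positive neurons with $\mathbf s_i=\xi$, and $\alpha$ for all other neurons.

Let $U_\xi$ count the updates on $x_\xi$ after $t_2$, and put $U'=\sum_\xi U_\xi$. It follows that
\[
\ip{w_i,e_0}=\frac\eta2\big(\alpha U'+(1-\alpha)U_{\mathbf s_i}\big)+O(1),\qquad\ip{u_i,e_0}=-\frac\eta2\alpha U'+O(1).
\]
Average over the neurons, using (E2) and $n^{-6}U'=o(1)$. At every low time,
\begin{equation}
\label{eq:lookup}
f(x_\xi)=B+k_1U_\xi+O(1),\qquad B:=L\psi(\tau)+k_0U',
\end{equation}
where
\[
k_0=\frac{\eta\alpha^2}4+\frac{\eta\alpha(1-\alpha)}{4D}=\Theta(1),\qquad k_1=\frac{\eta(1-\alpha)^2}{8D}=\Theta(n^{-2}).
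\]
We use this definition of $B$ at all times from $t_2$ on. Any such time with $B\le0$ is low.

\paragraph{Step 5: the default value ends negative.} By (E1), $S$ contains a bulk point. It is satisfied at convergence, so \eqref{eq:lookup} gives $U'=\Omega(n^4)$. Some training point therefore has $U_\xi=\Omega(n^3)$. Let $t_*$ be the time of its last update. By \eqref{eq:lookup}, $B\le-2cn$ at time $t_*$ for a constant $c>0$.

The quantity $B$ is positive at $t_2$. It decreases only through $\tau$, by $O(rL\lambda_3^2)\le n^{-30}$ per step. So the $n^{10}$ steps before $t_*$ all come after $t_2$, and $B\le-cn$ throughout them. By (E3), each bulk training point is drawn at least $n^8$ times in these steps. This exceeds the total number of bulk updates, so the point is satisfied at one of these draws. By \eqref{eq:lookup}, every bulk training point has $k_1U_\xi\ge cn-O(1)$ from $t_*$ on.

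After $t_*$, a bulk update therefore requires $B\le-cn+O(1)$. Only bulk updates raise $B$, each by $k_0$. Hence the final value of $B$ is at most $-cn+O(1)$.

Every bulk point outside $S$ has $U_\xi=0$, so \eqref{eq:lookup} gives $\hat f(x_\xi)<0$, although its label is $+1$. These points have mass at least
\[
\big(1-(2r+3)n^{-1/2}\big)\big(1-n/D\big)=1-o(1).
\]
This completes the proof. \qed

\end{document}
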